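# Exact Risk of Lipschitz Regularized IRM in Any Dimension and at Any Penalty Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularized invariant risk minimization (LipIRM) was proposed by Yu et al. (2022) for out-of-distribution (OoD) generalization from data of uneven quality. Their risk formula concerns one-dimensional regression only. We determine the asymptotic bias and variance, with exact constants, of every global minimizer of the nonconvex LipIRM loss. The result covers regression and binary classification in any fixed dimension, and it is uniform over all invariance penalties from zero to infinity. It contains a variance term, absent from the earlier formula, that can change the one-dimensional rate from $N^{-4/5}$ to $N^{-1/5}$. In higher dimensions the invariance penalty can instead lower the variance by discounting poor domains. We derive a penalty rule that avoids the loss and obtains the gain.

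## 1 Introduction

OoD algorithms learn from several domains, which usually differ in sample size, coverage and noise. Yu et al. (2022) address this by combining invariant risk minimization (IRM; Arjovsky et al. 2019) with a weighted gradient penalty. Their main theorem expresses the mean square error (MSE) through the data quality and the penalties, for regression on $[0,1]$ with small noise. They leave higher dimensions and classification open.

The IRM term imposes one equation per domain. If the input densities are linearly dependent, for example when two domains differ only in their noise, some combination of these equations is trivial in the population. Its empirical version is pure sampling noise, and a strong penalty forces the model to solve it anyway. We capture this effect by linearizing the empirical equations rather than their expectations. The main difficulty is to justify the linearization at a global minimizer when the penalty is arbitrarily large.

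We make four contributions. (i) We prove a closed-form risk formula in every dimension, for both losses and all IRM penalties. (ii) We correct the one-dimensional formula of Yu et al., which can miss the order of the risk. (iii) We find the exact order of the variance caused by enforcing invariance. (iv) We give a choice of IRM penalties that needs no noise estimates, with conditions under which it is asymptotically optimal.

## 2 Preliminaries

**OoD Generalization.** There are $E$ training domains on $\mathcal X=[0,1]^d$. Domain $e$ supplies $N_e$ i.i.d. samples, independently of the other domains, with input density $r_e$ and

$$y=\mu(f_*(x))+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathrm{Var}[\epsilon\mid x]=\sigma_e^2(x).$$

In regression, $\mu(t)=t$ and the loss is $l(t,y)=(t-y)^2$. In classification, $y\in[0,1]$, $\mu(t)=1/(1+e^{-t})$ and $l(t,y)=2[\log(1+e^t)-yt]$. We write $P_e$ for the sample mean in domain $e$, and put $R^e(f)=P_e[l(f,y)]$ and $r=\sum_e r_e$.

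**IRM.** The penalty of domain $e$ is $\eta_e|\nabla_{w|w=1}R^e(wf)|^2=4\eta_e g_e(f)^2$, where

$$g_e(f)=P_e[f\cdot(\mu(f)-y)].$$

We allow $\eta_e\in[0,\infty]$. The value $\infty$ stands for the constraint $g_e(f)=0$, which $f=0$ always satisfies.

**Lipschitz regularization.** We use

$$J(f)=\lambda\int\rho|\nabla f|^2+\lambda^m\int\gamma|\nabla^m f|^2,$$

where $\nabla^m f$ is the tensor of all derivatives of order $m$. Either $d=m=1$ and $\gamma=0$, which is the penalty of Yu et al., or $m\ge2$, $2m>d$ and $\gamma>0$.

For $d\ge2$, some stabilization is unavoidable. With the gradient term alone, narrow spikes interpolate the data at arbitrarily small cost (see Green et al. 2021). Under the square loss they also make the IRM term vanish.

## 3 Our Method

| Symbol | Description |
|---|---|
| $N=\min_e N_e$ | Smallest sample size |
| $D=\lambda^{-d/2}$ | Order of the effective number of parameters |
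| $v=D/N$ | Order of the variance without IRM |
| $a=r\,\mu'(f_*)$ | Local curvature of the loss ($a=r$ in regression) |
| $\beta=\nabla\cdot(\rho\nabla f_*)/a$ | Shape of the interior bias without IRM |
| $u_e=f_*r_e/r$ | Mean direction in which domain $e$'s penalty moves the fit |
| $r_c=\sum_e c_er_e,\ u_c=\sum_e c_eu_e$ | Combinations with coefficients $c\in\mathbb R^E$ |

*Table 1: Notation.*

Let $\hat f$ be any measurable choice of a global minimizer over $\mathcal F$ of

$$L(f)=\sum_e R^e(f)+\sum_e4\eta_e g_e(f)^2+J(f).\tag{1}$$

In regression, $\mathcal F$ is the Sobolev space $H^m(\mathcal X)$. In classification, $\mathcal F=\{f\in H^m:\|f\|_\infty\le F_{\max}\}$ for a fixed $F_{\max}>\|f_*\|_\infty$. Minimizers exist (Appendix A.1). For a test weight $q$, the risk is

$$\mathcal R(\hat f)=\mathbb E\int q\,(\hat f-f_*)^2.$$

Yu et al. take $q=1$. We average over inputs and noise. Appendix A.6 also treats their convention of conditioning on the inputs.

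### 3.1 Closed-Form Risk in Terms of Data Quality and Regularization

We let $N\to\infty$ with $d,m,E,f_*,r,q,\rho,\gamma$ fixed, under the following assumptions.

1. $f_*\in C^{\max(m,2)}(\mathcal X)$ is nonzero almost everywhere, and $\rho\in C^1(\mathcal X)$ is positive.
2. The functions $r$, $q$ and (for $m\ge2$) $\gamma$ lie between positive constants. They are continuous at almost every point of $\mathcal X$ and at almost every point of $\partial\mathcal X$.
3. The $r_e$ lie in a fixed finite-dimensional space of bounded functions, within which they may vary with $N$. Also $N_e\le CN$.
4. Each conditional moment of the noise is bounded uniformly, and $\sigma_e^2$ is bounded below by a positive constant.
5. $N^\delta\le D\le N^{1-\delta}$ for some fixed $\delta>0$.

Compared with Yu et al., we drop analyticity and small noise. We add the conditions on the noise moments, on the sample sizes and on the range of $\lambda$.

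Define the local constants

$$k_1(x)=\int_{\mathbb R^d}\frac{(2\pi)^{-d}\,d\omega}{a+\rho|\omega|^2+\gamma|\omega|^{2m}},\qquad k_2(x)=\int_{\mathbb R^d}\frac{(2\pi)^{-d}\,q\,d\omega}{(a+\rho|\omega|^2+\gamma|\omega|^{2m})^2},$$

with coefficients evaluated at $x$. For $j=1,2$, the label noise and the input randomness of domain $e$ enter through

$$s_{e,j}=\frac D{N_e}\int r_e\sigma_e^2k_j,\qquad t_{e,j}=\frac D{N_e}\int r_e[f_*\mu'(f_*)]^2k_j.$$

With $q_1=a$ and $q_2=q$, put

$$V_j(c)=\sum_e\big[(1+c_e)^2s_{e,j}+c_e^2t_{e,j}\big],\qquad \Psi_j(c)=\int q_j(\lambda\beta-u_c)^2+V_j(c).$$

The quadratic part of $\Psi_j$ has the $E\times E$ matrix

$$\Gamma_j=\Big[\int q_ju_eu_{e'}\Big]_{e,e'}+\mathrm{diag}(s_{e,j}+t_{e,j}).$$

Let $p_e=\int a\beta u_e$, $s=(s_{e,1})_e$, $\Lambda=\mathrm{diag}(1/(4\eta_e))$ and $\Sigma=\mathrm{diag}(N_e^{-1}\int r_ef_*^2\sigma_e^2)$. Set

$$W=(\Lambda+\Gamma_1)^{-1},\qquad \theta=W(\lambda p-s),\qquad \Omega=\mathrm{tr}(\Gamma_2W\Sigma W).$$

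If $\eta_e=0$, row and column $e$ are removed before inversion and then filled with zeros. Thus $\theta$ minimizes $\Psi_1(c)+c^\top\Lambda c$.

Finally, for $x\in\partial\mathcal X$ let $U_x\in H^m(0,\infty)$ solve

$$[U_x,\phi]_x:=\int_0^\infty\big(a(x)U_x\phi+\rho(x)U_x'\phi'+\gamma(x)U_x^{(m)}\phi^{(m)}\big)=\phi(0)\quad\text{for all }\phi\in H^m(0,\infty).$$

The boundary constant is $B=\int_{\partial\mathcal X}q\,(\rho\,\partial_nf_*)^2\|U_x\|_{L^2}^2\,dS$. It is zero exactly when the normal derivative $\partial_nf_*$ vanishes.

**Theorem 1 (Exact asymptotic risk).** *Let $\mathcal R_0=B\lambda^{3/2}+\Psi_2(\theta)+\Omega$. Uniformly over $\eta\in[0,\infty]^E$,*

$$\mathcal R(\hat f)=\mathcal R_0+o(\mathcal R_0+\lambda^2).$$

*More precisely, each of the following holds up to an error $o(\mathcal R_0+\lambda^2)$:*

$$\int q\,(\mathbb E\hat f-f_*)^2=B\lambda^{3/2}+\int q\,(\lambda\beta-u_\theta)^2,$$

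$$\int q\,\mathrm{Var}[\hat f]=\sum_e\big[(1+\theta_e)^2s_{e,2}+\theta_e^2t_{e,2}\big]+\Omega.$$

In particular, $\mathcal R(\hat f)/\mathcal R_0\to1$ whenever $B>0$ or $\lambda=O(N^{-2/(d+4)})$.

The proof first solves the problem with linearized IRM equations. A fixed-point argument then gives a nearby function whose true IRM residuals equal the linearized ones exactly. Comparing a global minimizer with this function produces an inequality in which $\eta$ enters only through a controlled Lagrange multiplier. Appendix A has the details.

**The one-dimensional formula.** For regression with $d=m=1$ and $q=1$, we have $U_x(t)=(r\rho)^{-1/2}e^{-t\sqrt{r/\rho}}$, and

$$B=\frac12\sum_{x\in\{0,1\}}\Big(\frac{\rho(x)}{r(x)}\Big)^{3/2}f_*'(x)^2,\qquad V_2(0)=\frac1{4\sqrt\lambda}\sum_e\int\frac{r_e\sigma_e^2}{N_e\,r\sqrt{r\rho}}.$$

The formula of Yu et al. contains powers of an empirical measure, which we read as powers of $r_e$. It omits $B$ and the factor $1/4$. Both corrections are expected from spline theory (Rice and Rosenblatt 1983; Wang et al. 2013).

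The new corrections concern IRM. Their bias diverges as $\eta_e\to0$, whereas the true IRM correction disappears. Their variance does not depend on $\eta$, whereas the true variance reweights domain $e$ by $1+\theta_e$ and contains the term $\Omega$.

### 3.2 Optimal Invariance Regularization

Write $\tau^2=B\lambda^{3/2}+\lambda^2+v$. This bounds the order of the risk without IRM. Its minimum over $\lambda$ has order $N^{-4/(d+4)}$ if $B=0$, and $N^{-3/(d+3)}$ otherwise. The next two results are proved in Appendix B.

**Proposition 1 (Cost of invariance).**

*(a) Always $\mathcal R(\hat f)\le C(\tau^2+\max_e\eta_e/N)$.*

*(b) Let $\varsigma_1,\dots,\varsigma_E$ be the eigenvalues of $[\int r_er_{e'}]_{e,e'}$. If all $\eta_e$ are within constant factors of some $\eta\in(0,\infty]$, then*

$$\Omega\asymp\frac1N\sum_i\frac{\varsigma_i+v}{(\varsigma_i+v+1/\eta)^2}.$$

*(c) If the $r_e$ are fixed and linearly independent, then $V_2(\theta)+\Omega=(1+o(1))V_2(0)$ for all penalties.*

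By (a), penalties $\eta_e=O(D)$ keep the risk at $O(\tau^2)$. By (b), the term $\eta/N$ is attained when some $\varsigma_i\asymp1/\eta\ge v$, so nearly dependent densities are affected too.

For fixed dependent densities and $D=o(\sqrt N)$, we get $\Omega/v\to\infty$ exactly when $\eta/\sqrt N\to\infty$. Once $\eta\ge1/v$, we have $\Omega\asymp1/D$ for any $D$. For $d\le4$ the risk is then at least of order $D/N+1/D\ge2N^{-1/2}$, for every admissible $\lambda$.

**Proposition 2 (Optimal penalties).** *Let the $r_e$ be fixed, let $q=a$, and let $\gamma$ be a constant multiple of $\rho^ma^{1-m}$. Suppose that $D/\sqrt N$ tends to $0$ or to $\infty$, and put*

$$V^*=\begin{cases}V_2(0),&D/\sqrt N\to0,\\ \min\{V_2(c):r_c=0\},&D/\sqrt N\to\infty.\end{cases}$$

*Then both the infimum of the risk over $\eta\in[0,\infty]^E$ and the risk at $\eta_e^*=\lambda^{-d/2}$ equal*

$$B\lambda^{3/2}+\lambda^2\min_c\int a(\beta-u_c)^2+V^*+o(\tau^2).$$

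In regression, $q=a$ measures the error on the pooled training distribution. The condition on $\gamma$ is automatic when $d=m=1$. The optimal penalty removes the part of the interior bias spanned by the $u_e$. When $D\gg\sqrt N$, it also selects the best domain weights $1+c_e$, as measured by $V_2$, among those that preserve the pooled density.

**Scope.** We optimize $\eta$ for a given $\rho$. For other test weights, or when $D\asymp\sqrt N$, we do not claim that $\eta^*$ attains the best constant. It still gives risk $O(\tau^2)$, and Theorem 1 reduces the best choice to minimizing an explicit function of $E$ variables.

## 4 Examples

These examples are calculations from the results above. We report no numerical experiments.

### 4.1 Regression

**Loss of rate.** Take $d=m=1$ and $\rho=q=1$. Let two domains have uniform inputs, $N$ samples each, constant noise variance $\sigma^2$ and a common penalty $\eta$. Assume $f_*'(0)=f_*'(1)=0$, and write $F=\int f_*^2$.

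Then $k_1=1/(2\sqrt2)$ and $k_2=k_1/4$. The vector $(1,-1)$ is an eigenvector of $\Gamma_j$ with eigenvalue $k_jv(\sigma^2+F)$. Hence

$$\Omega=\frac{\sigma^2F}{N}\cdot\frac{k_2v(\sigma^2+F)}{[k_1v(\sigma^2+F)+1/(4\eta)]^2}+O(1/N).$$

With the scalings $\lambda\asymp N^{-2/5}$ and $\eta\asymp N$ of Yu et al.,

$$\mathcal R(\hat f)\sim\sqrt{\frac\lambda2}\,\frac{\sigma^2F}{\sigma^2+F}\asymp N^{-1/5}.$$

This holds for every fixed $\sigma>0$, however small, while their theorem predicts $N^{-4/5}$. The choice $\eta^*\asymp N^{1/5}$ does achieve $N^{-4/5}$.

Their penalty rule, unlike their theorem, was derived for domains that occupy separate groups of inputs. In that case Proposition 1(c) shows that it does no harm to the variance.

**Gain in variance.** In Proposition 2, let $d\ge5$, $B=0$ and $\lambda\asymp N^{-2/(d+4)}$, so that $D\gg\sqrt N$. For two domains with the same input density, dropping the index $j=2$,

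$$V^*=s_1+s_2-\frac{(s_1-s_2)^2}{s_1+s_2+t_1+t_2}.\tag{2}$$

Take uniform inputs, constant $\rho$, equal sample sizes, $\sigma_1^2=9$ and $\sigma_2^2=F=1$. Then IRM multiplies the variance by $7/15$.

### 4.2 Classification

Formula (2) also applies to binary labels, for which $\sigma_e^2=\mu'(f_*)$. Since $t^2\mu'(t)\le1/2$, we have $t_e\le s_e/2$. Therefore

$$\frac{V^*}{V_2(0)}\le1-\frac23\Big(\frac{N_1-N_2}{N_1+N_2}\Big)^2.$$

Here IRM discounts the smaller domain.

## 5 Related Work

The closest work is Yu et al. (2022). Wang et al. (2013) obtain interior bias and variance formulas for one-dimensional splines with a varying penalty, and Cao et al. (2021) carry that analysis to one-dimensional classification. Neither has an invariance term. Xu and Yang (2026) prove rates for multivariate gradient-penalized estimators under convex losses, without IRM or exact constants.

For IRM, Ahuja et al. (2021) give sample complexity bounds. Kamath et al. (2021) observe that IRM is fragile to sampling, and $\Omega$ quantifies such an effect in a nonparametric model. Gu et al. (2024) prove nonparametric error bounds for a different, adversarial invariance penalty. We know of no earlier risk asymptotics for (1) that are uniform in $\eta$.

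Our treatment of the smoothing part uses established ideas. These are linearization in a penalized norm (Cox and O'Sullivan 1990; Shang and Cheng 2013), equivalent kernels (Silverman 1984), exponential weights (Combes and Thomas 1973) and boundary bias (Rice and Rosenblatt 1983).

## 6 Conclusion

We obtained the exact asymptotic risk of LipIRM for regression and classification in every fixed dimension, uniformly in the IRM penalties. When the input densities are dependent, strong penalties can slow convergence in low dimensions and reduce variance in higher ones. Setting each penalty to $\lambda^{-d/2}$ avoids the slowdown and, under the conditions of Proposition 2, is asymptotically optimal.

## Appendix A: Proof of Theorem 1

### A.1 Notation and standard tools

All constants and $o(1)$ factors are deterministic. They are uniform in $\eta$ and in the vector $c\in\mathbb R^E$. Let $J(h,k)$ be the bilinear form of $J$, and put

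$$\langle h,k\rangle=\langle h,k\rangle_{(1)}=\int ahk+J(h,k),\qquad\langle h,k\rangle_{(2)}=\int qhk,\qquad\|h\|^2=\langle h,h\rangle.$$

Write $\Gamma=\Gamma_1$, $|c|_\Gamma^2=c^\top\Gamma c$ and $|y|_*^2=y^\top\Gamma^{-1}y$.

Since $r_e\le r\le C$ and $f_*\ne0$ a.e., the integrals $\int r_ef_*^2$ are bounded below. Also, $\phi\mapsto\|f_*\phi\|_{L^2}$ is a norm on the finite-dimensional space of Assumption 3. Hence

$$s_{e,j}\asymp t_{e,j}\asymp v,\quad\Sigma_{ee}\asymp N^{-1},\quad V_j(c)\asymp v(1+|c|^2),\quad c^\top\Gamma_jc\asymp\|r_c\|_\infty^2+v|c|^2.\tag{3}$$

As $0\preceq W\preceq\Gamma^{-1}$, we have $|Wy|_\Gamma\le|y|_*$. With (3), and with $\|\cdot\|_F$ the Frobenius norm, this gives

$$|\theta|_\Gamma\le|\lambda p-s|_*\le C\tau,\qquad\Omega\asymp N^{-1}\|\Gamma^{1/2}W\|_F^2,\qquad\mathcal R_0+\lambda^2\asymp\tau^2+\Omega.\tag{4}$$

Besides the Sobolev and interpolation inequalities on a cube, we use three standard results. The last two hold for every moment order $n\ge2$.

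- **Moser estimates** (Taylor 2011, Ch. 13, §3, transferred to the cube by extension). We have $\|hk\|_{H^m}\le C(\|h\|_\infty\|k\|_{H^m}+\|k\|_\infty\|h\|_{H^m})$. For smooth $\varphi$ and vector-valued $h$ with $\|h\|_\infty\le R$, we have $\|\varphi(h)\|_{H^m}\le C_R(1+\|h\|_{H^m})$.
- **Rosenthal's inequality** (Pinelis 1994). Independent centered vectors in a Hilbert space satisfy $\mathbb E\|\sum Z_i\|^n\le C_n[(\sum\mathbb E\|Z_i\|^2)^{n/2}+\sum\mathbb E\|Z_i\|^n]$.
- **Burkholder's inequality** (Burkholder 1973, combined with Minkowski's). Real martingale differences satisfy $\|\sum X_i\|_{L^n}^2\le C_n\sum\|X_i\|_{L^n}^2$.

In regression, suppose $L(f)\le L(0)=\sum_eP_e[y^2]$. Then $J(f)\le L(0)$, and $|f|\le2L(0)^{1/2}$ at some sample. The Poincaré and Sobolev inequalities give

$$\|f\|_\infty^2\le C\lambda^{-m}L(0).\tag{5}$$

For either loss, $\{f\in\mathcal F:L(f)\le L(0)\}$ is therefore bounded in $H^m$. Point evaluations are weakly continuous and $\mathcal F$ is weakly closed, so a minimizer exists.

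### A.2 The kernel

Partition $\mathcal X$ into cubes $I$ of side $1/\lceil\lambda^{-1/2}\rceil$. Their number is of order $D$. Let $|h|_I$ be the $H^m$ norm of $h|_I$ after rescaling $I$ to the unit cube. Interpolation and Sobolev embedding give

$$\sum_I|h|_I^2\asymp D\sum_{i=0}^m\lambda^i\|\nabla^ih\|_{L^2}^2\asymp D\|h\|^2,\qquad\sup_I|h|\le C|h|_I.\tag{6}$$

So there is a symmetric kernel with $\langle K_x,h\rangle=h(x)$ and $\|K_x\|^2\le CD$. Define $T\phi=\int a(x)\phi(x)K_x\,dx$. Then $\langle T\phi,h\rangle=\int a\phi h$ and $\|T\phi\|\le C\|\phi\|_{L^2}$.

**Lemma 1.**

*(a) $\sum_I|K_x|_I\le CD$. Consequently $\|K_x\|_{L^1}\le C$ and $\|T\phi\|_\infty\le C\|\phi\|_\infty$.*

*(b) $D^{-1}\langle K_x,K_x\rangle_{(j)}\to k_j(x)$ for almost every $x$.*

*(c) For each $\phi\in L^2$, $T\phi\to\phi$ in $L^2$ and $\|T\phi\|^2\to\int a\phi^2$.*

*Proof.* (a) Let $\Theta(y)=\exp(\alpha\,\mathbf n\cdot(y-x)/\sqrt\lambda)$, with $\mathbf n$ a unit vector and $0<\alpha\le1$. The Leibniz rule and (6) give

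$$|\langle\Theta^{-1}\phi,\Theta\phi\rangle-\|\phi\|^2|\le C\alpha\|\phi\|^2.$$

Fix $\alpha$ with $C\alpha\le1/2$ and take $\phi=\Theta K_x$. Then $\|\Theta K_x\|^2\le2\langle K_x,\Theta^2K_x\rangle=2K_x(x)\le CD$, so $|\Theta K_x|_I\le CD$. Pointing $\mathbf n$ from $x$ to the nearest point of $I$ yields $|K_x|_I\le CDe^{-\alpha\,\mathrm{dist}(x,I)/\sqrt\lambda}$. Sum over $I$.

(b) Fix an interior point $x$ at which the coefficients are continuous. On $(\mathcal X-x)/\sqrt\lambda$, the function $\tilde K(t)=D^{-1}K_x(x+\sqrt\lambda t)$ represents evaluation at $0$ for the form

$$\mathcal A_\lambda(h,k)=\int ahk+\rho\nabla h\cdot\nabla k+\gamma\nabla^mh\cdot\nabla^mk,$$

with coefficients taken at $x+\sqrt\lambda t$. These forms are uniformly coercive on $H^m$, by (6).

Let $\mathcal A_0$ be the form on $\mathbb R^d$ with coefficients frozen at $x$. Its representer $\Phi\in H^m(\mathbb R^d)$ has Fourier transform $(a+\rho|\omega|^2+\gamma|\omega|^{2m})^{-1}$. Take a cutoff $\chi$ that equals one for $|t|\le R$ and vanishes for $|t|\ge R+1$. For small $\lambda$ we have $k(0)=\mathcal A_0(\Phi,\chi k)$, so

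$$\mathcal A_\lambda(\Phi-\tilde K,k)=\mathcal A_\lambda(\Phi,(1-\chi)k)+(\mathcal A_\lambda-\mathcal A_0)(\Phi,\chi k).$$

The right side is at most $C(\|\Phi\|_{H^m(|t|>R)}+o(1))\|k\|_{H^m}$. Letting $\lambda\to0$ and then $R\to\infty$ gives $\|\tilde K-\Phi\|_{H^m}\to0$. It remains to note that $\Phi(0)=k_1(x)$ and $q(x)\int\Phi^2=k_2(x)$.

(c) The function $T\phi$ minimizes $\int a(h-\phi)^2+J(h)$. The minimum tends to zero because smooth functions are dense in $L^2$. Finally, $\|T\phi\|^2=\int a\phi\,T\phi$. ∎

By Assumption 3, part (c) gives $\|Tu_c-u_c\|_{L^2}=o(1)\|r_c\|_\infty$ uniformly in $c$.

### A.3 The smoothing bias

Define $b$ by $\langle b,h\rangle=-J(f_*,h)$ for all $h$.

**Lemma 2.** *We have $\|b\|_\infty\le C\sqrt\lambda$ and $\|b\|\le C\tau$. There is a function $b_\partial$ with*

$$\|b-\lambda\beta-b_\partial\|_{L^2}=o(\lambda),\qquad\|b_\partial\|_{L^1}=o(\tau),\qquad\int qb_\partial^2=B\lambda^{3/2}+o(\tau^2).$$

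*Proof.* By Lemma 1(a), $|b(x)|=|J(f_*,K_x)|\le C\sqrt\lambda\,D^{-1}\sum_I|K_x|_I\le C\sqrt\lambda$.

Put $\phi=\rho\,\partial_nf_*$. Integration by parts gives

$$b=\lambda T\beta+b_\partial+b',\qquad b_\partial=-\lambda\int_{\partial\mathcal X}\phi(x)K_x\,dS,\qquad\langle b',h\rangle=-\lambda^m\int\gamma\nabla^mf_*\cdot\nabla^mh.$$

If $m=1$, then $b'=0$. Otherwise, approximate $\gamma\nabla^mf_*$ within $\varepsilon$ in $L^2$ by a smooth tensor supported in the open cube, and integrate that part by parts. This gives $\|b'\|\le C\varepsilon\lambda^{m/2}+C_\varepsilon\lambda^m$, so $\|b'\|=o(\lambda)$. Lemma 1(c) now gives the first displayed claim.

If $B=0$, then $b_\partial=0$ and we are done. Suppose $B>0$. Lemma 1(a) gives $\|b_\partial\|_{L^1}\le C\lambda=o(\tau)$.

Near each face use coordinates $(x,t)$, where $x$ lies on the face and $t$ is the distance to it. Choose a smooth $Y(x,t)$ within $\varepsilon$ of $\phi(x)U_x(t)$ in $L^2(\partial\mathcal X;H^m(0,\infty))$, with bounded support in $t$ and support in $x$ away from the edges. Set $Y_\lambda(x,t)=\lambda^{-1/4}Y(x,t/\sqrt\lambda)$. For small $\lambda$, the pieces from different faces have disjoint supports, and $\|Y_\lambda\|=O(1)$.

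For $h\in H^m$, put $\tilde h_x(t)=\chi(\sqrt\lambda t)h(x,\sqrt\lambda t)$, where the fixed cutoff $\chi$ equals one near $0$ and vanishes beyond $1/2$. By (6), $\sqrt\lambda\int_{\partial\mathcal X}\|\tilde h_x\|_{H^m}^2\le C\|h\|^2$.

In $\langle Y_\lambda,h\rangle$, the terms with a tangential derivative contribute $O_\varepsilon(\sqrt\lambda)\|h\|$. Freezing the coefficients at $t=0$ costs $o(1)\|h\|$, by dominated convergence. Hence

$$\langle Y_\lambda,h\rangle=\lambda^{1/4}\int_{\partial\mathcal X}[Y(x,\cdot),\tilde h_x]_x+o(1)\|h\|=\lambda^{1/4}\int_{\partial\mathcal X}\phi h+(O(\varepsilon)+o(1))\|h\|.$$

This says that $\limsup\|Y_\lambda+\lambda^{-3/4}b_\partial\|\le C\varepsilon$. In particular $\|b_\partial\|\le C\lambda^{3/4}$. Since $\int qY_\lambda^2$ converges to $B+O(\varepsilon)$, letting $\varepsilon\to0$ finishes the proof. ∎

### A.4 A high-probability event

Let $\bar P_e$ denote expectation in domain $e$. Define

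$$\xi_e=P_e[\epsilon K_x],\qquad\zeta_e=(P_e-\bar P_e)[f_*(x)\mu'(f_*(x))K_x],\qquad z_e=P_e[f_*\epsilon],$$

$$h_0=b+\sum_e\xi_e,\qquad\hat u_e=Tu_e+\zeta_e-\xi_e,\qquad\hat u_c=\sum_ec_e\hat u_e.$$

Then $\langle\hat u_e,h\rangle=P_e[(f_*\mu'(f_*)-\epsilon)h]$, $\mathbb Ez=0$ and $\mathrm{Cov}(z)=\Sigma$.

Put $\nu=\sqrt\lambda+\sqrt v+D^{-1/2}$, so that $\tau\le C\nu$. By Assumption 5, we can fix $\varepsilon_0>0$ such that $\kappa=N^{\varepsilon_0}$ satisfies $\iota:=\kappa^2\nu\to0$.

**Lemma 3.** *Outside an event of probability $O(N^{-A})$ for every $A$, the following hold for $j=1,2$ and all $Z,Z'$ in the list $\xi_1,\dots,\xi_E,\zeta_1,\dots,\zeta_E$.*

*(a) $|(P_e-\bar P_e)[\chi\phi\mathbf 1_I]|\le\kappa(ND)^{-1/2}|\phi|_I$ for all $e$, $I$, $\phi\in H^m(I)$ and $\chi\in\{1,\epsilon\}$.*

*(b) $|z|\le\kappa N^{-1/2}$, and $|\langle Z,\phi\rangle_{(j)}|\le\kappa N^{-1/2}\|\phi\|$ for all $\phi$ in the span of $b,Tu_1,\dots,Tu_E$.*

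*(c) $\langle\xi_e,\xi_e\rangle_{(j)}=s_{e,j}+o(v)$ and $\langle\zeta_e,\zeta_e\rangle_{(j)}=t_{e,j}+o(v)$. All other products $\langle Z,Z'\rangle_{(j)}$ are $o(v)$.*

*Proof.* We bound moments of every order $n\ge2$. Markov's inequality and a union bound over $O(N)$ quantities then give the result.

(a) The functional $\phi\mapsto\chi\phi(x)\mathbf 1_I(x)$ has dual norm at most $C|\chi|\mathbf 1_I(x)$, and $I$ has probability at most $C/D$. By Rosenthal's inequality, the dual norm of its centered sample mean has $L^n$ norm at most $C_n[(ND)^{-1/2}+N^{-1}(N/D)^{1/n}]\le C_n(ND)^{-1/2}$.

(b) The bound on $z$ follows directly from Rosenthal's inequality. For fixed $\phi$, (6) gives $\int|\phi|^n\le C_nD^{n/2-1}\|\phi\|^n$. Rosenthal's inequality and $D\le N$ then yield

$$\|\langle Z,\phi\rangle_{(j)}\|_{L^n}\le C_nN^{-1/2}\|\phi\|\tag{7}$$

for $j=1$. The case $j=2$ follows from $\langle Z,\phi\rangle_{(2)}=\langle Z,T(q\phi/a)\rangle$. Apply (7) to an orthonormal basis of the span.

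(c) The means have the stated values, by Lemma 1(b) and dominated convergence. Here the centering of $\zeta_e$ contributes only $O(1/N)$. The mixed means vanish by independence and $\mathbb E[\epsilon\mid x]=0$.

For the fluctuations, write $Z=\sum_iZ_i$ and $Z'=\sum_iZ_i'$ as sums over all samples. Each summand is zero or has the form $N_e^{-1}(\chi_iK_{x_i}-\mathbb E[\chi_iK_{x_i}])$, where $\chi_i$ has bounded conditional moments. The diagonal terms $\langle Z_i,Z_i'\rangle_{(j)}$ are independent, with $L^n$ norm $O(D/N^2)$. Their centered sum therefore has $L^n$ norm $O(v/\sqrt N)$.

The remainder consists of the martingale $\sum_i\langle S_{i-1},Z_i'\rangle_{(j)}$, where $S_{i-1}=\sum_{k<i}Z_k$, and the same expression with $Z$ and $Z'$ exchanged. The proof of (7) applies to partial sums. So $\langle S_{i-1},K_x\rangle_{(j)}$ has $L^n$ norm $O(\sqrt v)$, uniformly in $x$. Sample $i$ is independent of $S_{i-1}$, so each increment has $L^n$ norm $O(\sqrt v/N)$. Burkholder's inequality bounds the sum by $O(\sqrt{v/N})=O(v/\sqrt D)$. Finally, $\kappa/\sqrt D\to0$. ∎

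We work on this event until we take expectations in A.6. Let $\hat\Gamma$ be the Gram matrix of the $\hat u_e$. Lemmas 1(c) and 3(b,c), together with (3), give

$$c^\top\hat\Gamma c=\|\hat u_c\|^2=(1+o(1))|c|_\Gamma^2,\qquad\|h_0\|\le C\tau.\tag{8}$$

Indeed, the cross term between $Tu_c$ and the random part of $\hat u_c$ is at most $C\kappa N^{-1/2}|c||c|_\Gamma\le C\kappa D^{-1/2}|c|_\Gamma^2$.

Next, apply Lemma 3(a) to $K_x$ and to $f_*\mu'(f_*)K_x$, and sum over the cubes using Lemma 1(a). This gives $\|\xi_e\|_\infty+\|\zeta_e\|_\infty\le C\kappa\sqrt v$. Therefore

$$\|\hat u_c\|_\infty\le C\kappa|c|_\Gamma,\qquad\|h_0\|_\infty\le C\kappa\nu.\tag{9}$$

### A.5 Locating every global minimizer

Call $h$ admissible if $f_*+h\in\mathcal F$. Write $g(h)=(g_e(f_*+h))_e$ and $\mathcal P(g)=\sum_e2\eta_eg_e^2$. Let $\psi$ be an antiderivative of $\mu$, and set

$$\Delta(h)=\psi(f_*+h)-\psi(f_*)-\mu(f_*)h,$$

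$$Q_e(h)=P_e\big[(f_*+h)(\mu(f_*+h)-\mu(f_*))-f_*\mu'(f_*)h\big].$$

Direct expansion gives the exact identities

$$\tfrac12L(f_*+h)=\text{const}+M(h)+\mathcal P(g(h)),$$

$$M(h)=\sum_eP_e[\Delta(h)]+\tfrac12J(h)-\langle h_0,h\rangle,\qquad g(h)_e=\langle\hat u_e,h\rangle-z_e+Q_e(h).$$

By Taylor's formula, both $\Delta(h)$ and the integrand of $Q_e(h)$ have the form $h^2\varphi(f_*,h)$ with $\varphi$ smooth. In regression $\varphi$ is constant, and in classification admissible $h$ are uniformly bounded. In either case, the Moser estimates and $\sup_I|h|\le C|h|_I$ give $|h^2\varphi(f_*,h)|_I\le C|h|_I^2$. By Lemma 3(a) and (6), replacing $P_e$ by $\bar P_e$ then costs at most $C\kappa\sqrt v\|h\|^2$. Using (3), we obtain for all admissible $h$

$$\Big|\sum_eP_e[\Delta(h)]-\int r\Delta(h)\Big|\le C\iota\|h\|^2,\qquad|Q(h)|_*\le C\kappa\|h\|^2.\tag{10}$$

The second bound holds because $|c^\top Q(h)|\le C(\|r_c\|_\infty+\kappa\sqrt v|c|)\|h\|^2$.

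Define the solution of the linearized problem by

$$\hat y_e=\langle\hat u_e,h_0\rangle-z_e,\qquad\hat W=(\Lambda+\hat\Gamma)^{-1},\qquad\hat\theta=\hat W\hat y,\qquad h_1=h_0-\hat u_{\hat\theta}.$$

**Lemma 4.** *For large $N$, every global minimizer satisfies $\|\hat f-f_*-h_1\|\le C\sqrt\iota\,\|h_1\|$.*

*Proof.* By (3), (8) and Lemma 3(b), $|\hat y|_*\le C(\tau+\kappa D^{-1/2})$. Since $\hat W\preceq\hat\Gamma^{-1}$, (8) and (9) give

$$|\hat\theta|_\Gamma+\|h_1\|\le C\kappa\nu,\qquad\|h_1\|_\infty\le C\iota.\tag{11}$$

The linearized residual at $h_1$ is $g^1=\hat y-\hat\Gamma\hat\theta$. If $\eta_e>0$, then $g^1_e=\hat\theta_e/(4\eta_e)$. If $\eta_e=0$, then $\hat\theta_e=0$. So $\mathcal P(g^1)$ is finite and $\hat\theta$ is a subgradient of $\mathcal P$ at $g^1$, also when some $\eta_e$ are infinite.

*A competitor with residual exactly $g^1$.* On the ball $|c|_\Gamma\le\|h_1\|$, we have $\|h_1+\hat u_c\|_\infty\le C\iota$, so $h_1+\hat u_c$ is admissible. Consider the continuous map

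$$c\mapsto-\hat\Gamma^{-1}Q(h_1+\hat u_c).$$

By (10) and (11), its values have $\Gamma$-norm at most $C\kappa\|h_1\|^2\le C\iota\|h_1\|$. It therefore maps the ball into itself, and Brouwer's theorem gives a fixed point $c$. The function $h_2=h_1+\hat u_c$ satisfies

$$g(h_2)=g^1+\hat\Gamma c+Q(h_2)=g^1,\qquad\|h_2-h_1\|\le C\iota\|h_1\|.$$

*Removing the penalty.* Let $\hat h=\hat f-f_*$. Global minimality gives $M(\hat h)+\mathcal P(g(\hat h))\le M(h_2)+\mathcal P(g^1)$. The subgradient inequality turns this into

$$M(\hat h)+\hat\theta^\top g(\hat h)\le M(h_2)+\hat\theta^\top g(h_2).\tag{12}$$

Put $G(h)=\int r\Delta(h)+\frac12J(h)-\langle h_1,h\rangle$. By (10) and (11), all admissible $h$ satisfy

$$M(h)+\hat\theta^\top g(h)=G(h)-\hat\theta^\top z+O(\iota)\|h\|^2.\tag{13}$$

On the convex admissible set, the second derivative of $G$ lies between $C^{-1}\|\cdot\|^2$ and $C\|\cdot\|^2$. Moreover,

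$$|G'(h_1)k|=\Big|\int r\,[\mu(f_*+h_1)-\mu(f_*)-\mu'(f_*)h_1]\,k\Big|\le C\iota\|h_1\|\|k\|.$$

Thus $G(h_2)-G(h_1)\le C\iota^2\|h_1\|^2$. With $X=\|\hat h-h_1\|$, (12) and (13) imply

$$C^{-1}X^2-C\iota\|h_1\|X\le G(\hat h)-G(h_1)\le C\iota(X^2+\|h_1\|^2).$$

Since $\iota\to0$, the claim follows. ∎

### A.6 Evaluating the risk

**The multiplier.** Write $\xi=\sum_e\xi_e$ and $Z_c=\sum_ec_e(\zeta_e-\xi_e)$. By Lemmas 2 and 3, the four parts of $\langle\hat u_c,h_0\rangle$ satisfy

$$\langle Tu_c,b\rangle=\int au_cb=\lambda c^\top p+o(\tau)\|r_c\|_\infty,\qquad\langle Z_c,\xi\rangle=-c^\top s+o(v)|c|,$$

$$|\langle Tu_c,\xi\rangle|\le C\kappa N^{-1/2}|c|_\Gamma,\qquad|\langle Z_c,b\rangle|\le C\kappa N^{-1/2}\tau|c|.$$

By (3) and $N^{-1/2}=\sqrt{v/D}$, every error here is $o(\tau)|c|_\Gamma$. So $\tilde y=\lambda p-s-z$ satisfies $|\hat y-\tilde y|_*=o(\tau)$.

Put $\tilde\theta=W\tilde y=\theta-Wz$ and $\tilde h=h_0-\hat u_{\tilde\theta}$. The identity

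$$\hat\theta-\tilde\theta=\hat W\big[\hat y-\tilde y+(\Gamma-\hat\Gamma)\tilde\theta\big]$$

and (8) give $|\hat\theta-\tilde\theta|_\Gamma=o(\tau+|\tilde\theta|_\Gamma)$. By Lemma 4,

$$\|\hat h-\tilde h\|=o(\tau+|\tilde\theta|_\Gamma).\tag{14}$$

**The squared error.** For every $c$,

$$h_0-\hat u_c=(b-Tu_c)+\sum_e[(1+c_e)\xi_e-c_e\zeta_e].$$

Lemmas 1(c) and 2 give

$$\int q(b-Tu_c)^2=B\lambda^{3/2}+\int q(\lambda\beta-u_c)^2+o(\tau^2+|c|_\Gamma^2).\tag{15}$$

Here the cross term with $b_\partial$ is bounded by $C\|b_\partial\|_{L^1}\|\lambda\beta-u_c\|_\infty$. By Lemma 3(c), the random sum has squared $(2)$-norm $(1+o(1))V_2(c)$. By Lemma 3(b), its product with $b-Tu_c$ is at most $C\kappa D^{-1/2}(\tau+|c|_\Gamma)^2$.

These estimates hold simultaneously for all $c$, so we may take $c=\tilde\theta$. With (14),

$$\int q\hat h^2=B\lambda^{3/2}+\Psi_2(\tilde\theta)+o(\tau^2+|\tilde\theta|_\Gamma^2).\tag{16}$$

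**Expectations.** The quantities $\|\hat h\|_{L^2}$, $\|\tilde h\|$ and $|\tilde\theta|$ have fourth moments bounded by a fixed power of $N$, uniformly in $\eta$. This follows from (5) or the bound $F_{\max}$, together with $\|W\|\le C/v$ and $\|K_x\|^2\le CD$. By Cauchy–Schwarz, the exceptional event of Lemma 3 contributes $o(v)$ to the expectations of their squares.

Since $\Psi_2$ is quadratic and $z$ is centered,

$$\mathbb E\Psi_2(\theta-Wz)=\Psi_2(\theta)+\Omega,\qquad\mathbb E|\tilde\theta|_\Gamma^2\le C(\tau^2+\Omega).$$

Taking expectations in (16) and using (4) proves the risk formula.

For the bias, (14) gives $\mathbb E\|\hat h-\tilde h\|_{L^2}^2=o(\tau^2+\Omega)$. Also,

$$\mathbb E\tilde h=b-Tu_\theta-\sum_e\frac{W_{ee}}{N_e}\,T(r_ef_*\sigma_e^2/a).$$

By (3) and (4), the last sum has squared norm at most $C\|W\|^2/N^2\le C\Omega/D$. Now (15) with $c=\theta$ gives the bias formula. Subtracting it from the risk gives the variance formula. ∎

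If we condition on the inputs, the same calculation replaces $\Sigma_{ee}$ by $N_e^{-1}P_e[f_*^2\sigma_e^2]$. The ratio of the two tends to one in $L^1$, and $\Omega$ is a nonnegative linear combination of the $\Sigma_{ee}$. So the conditional risk also equals $\mathcal R_0$, up to an error with expected absolute value $o(\mathcal R_0+\lambda^2)$.

## Appendix B: Proofs of the Propositions

### B.1 Proof of Proposition 1

(a) We have $W\Gamma W\preceq W$ and $\|W\|\le4\max_e\eta_e$. By (4), $\Omega\le C\max_e\eta_e/N$. Apply Theorem 1.

(b) Let $\Lambda'=\mathrm{Id}/(4\eta)$ and $W'=(\Lambda'+\Gamma)^{-1}$. Then $W=W'[\mathrm{Id}+(\Lambda'-\Lambda)W]$, and the bracket has bounded norm. The same holds with the roles reversed. Hence $\|\Gamma^{1/2}W\|_F\asymp\|\Gamma^{1/2}W'\|_F$. By (3) and the min–max principle, the ordered eigenvalues of $\Gamma$ are comparable to the ordered numbers $\varsigma_i+v$. Diagonalize $\Gamma$ and use (4).

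(c) Here $\Gamma\succeq C^{-1}\mathrm{Id}$. So $\|W\|\le C$, $|\theta|\le C(\lambda+v)\to0$ and $\Omega=O(1/N)=o(v)$. ∎

### B.2 Proof of Proposition 2

The substitution $\omega\mapsto\sqrt{a/\rho}\,\omega$ shows that $k_2=\alpha_0k_1$ for a constant $\alpha_0>0$. Hence $V_2=\alpha_0V_1$. Write $A(c)=\int a(\lambda\beta-u_c)^2$. Its minimum $A^*$ is attained at $\lambda c_1$ for a fixed vector $c_1$. By (3),

$$|V_j(c)^{1/2}-V_j(c')^{1/2}|\le C\sqrt v\,|c-c'|.\tag{17}$$

At $\eta_e=D$, Proposition 1(b) gives

$$\Omega/v\le C\big[D^{-1}+\min(D^2/N,\,N/D^2)\big]\to0.\tag{18}$$

Theorem 1 is uniform in $\eta$. It therefore suffices to show that $A(\theta)+V_2(\theta)+\Omega\ge A^*+V^*-o(\tau^2)$ for all $\eta$, with equality up to $o(\tau^2)$ at $\eta_e=D$.

**Case $D/\sqrt N\to0$.** If $\Omega\ge V_2(0)$, the lower bound is immediate. Otherwise (4) gives $\|W\Gamma^{1/2}\|\le C\sqrt D$, and so

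$$\sqrt v\,|\theta|\le C\sqrt{vD}\,|\lambda p-s|_*\le C\tau D/\sqrt N=o(\tau).$$

By (17), $V_j(\theta)=V_j(0)+o(\tau^2)$, which gives the lower bound. By (18), this estimate applies at $\eta_e=D$. Since $\theta$ minimizes $A(c)+V_1(c)+c^\top\Lambda c$, comparison with $c=\lambda c_1$ then gives $A(\theta)\le A^*+o(\tau^2)$.

**Case $D/\sqrt N\to\infty$.** For every $\eta$, (3) and (4) give $\|r_\theta\|_\infty\le C\tau$. So $\theta$ is within $O(\tau)$ of the fixed subspace $\{c:r_c=0\}$. By (17), $V_2(\theta)\ge V^*-o(v)$, which gives the lower bound.

Let $c_2$ attain $V^*$ in that subspace. It is bounded, by (3). At $\eta_e=D$, comparison with $c=\lambda c_1+c_2$ gives

$$A(\theta)+V_1(\theta)\le A^*+V^*/\alpha_0+o(v)+C/D.$$

Here $1/D=o(v)$. Since $A(\theta)\ge A^*$ and $V_1(\theta)\ge V^*/\alpha_0-o(v)$, both bounds are attained up to $o(v)$. Together with (18), this completes the proof. ∎
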